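# The Computational Cost of Drift in Adaptive Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples per step are needed to keep the error below $\epsilon$ along a sequence of noise-free classification problems that change at rate $\rho$. For a class of VC dimension $d$, about $d\rho/\epsilon^2$ samples suffice if computation is free. The best general polynomial-time method, due to Helmbold and Long, uses about $d^2\rho/\epsilon^2$. We show that this gap cannot be closed, under established hardness assumptions. If learning parities with low noise is hard, the quadratic bound is optimal in general, even for a fixed and known feature distribution. Under the planted sparse vector conjecture, linear classifiers require order $d^{4/3-\delta}\rho/\epsilon^2$ samples per step for every $\delta>0$, up to the cost of learning each task from scratch. Both bounds hold for arbitrary efficient predictors. They also show that choosing sample sizes adaptively saves a polynomial factor over any constant sample size.

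## 1 Introduction

Suppose that a classifier must be maintained over a sequence of tasks. At time $n$, a feature $w$ and a label $y\in\{\pm1\}$ have joint distribution $p_n$, and a classifier $h$ has risk
$$f_n(h)=\mathbb P_{(w,y)\sim p_n}\{h(w)\ne y\}.$$
Each task is solved exactly by some member of a class $\mathcal H$, and the tasks change slowly in total variation:
$$\min_{h\in\mathcal H}f_n(h)=0,\qquad \mathrm{TV}(p_n,p_{n+1})\le\rho\qquad\forall n\ge1. \tag{1}$$
The sequence is fixed in advance. At time $n$ the learner draws $K_n$ samples from $p_n$ and produces a classifier $h_n$, which need not belong to $\mathcal H$. The learner *tracks* $\mathcal H$ if, for every sequence satisfying (1), its excess risk satisfies
$$\limsup_{n\to\infty}\mathbb E[f_n(h_n)]\le\epsilon. \tag{2}$$

Wilson and Veeravalli [1] asked how to choose $K_n$ to meet a criterion of this form. Their risks are strongly convex, so stochastic gradient descent applies, and they handle classification through a smoothed hinge loss. We ask the same question for the classification error itself.

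Here computation matters. Old samples are still informative, but a few of them are wrong for the current task, and fitting a classifier in spite of them may be hard. The statistically optimal methods and the efficient methods have been a factor of about $d$ apart since the work of Helmbold and Long [3].

The table summarizes the results. Logarithmic factors are omitted, and every sample size is capped by the cost $d/\epsilon$ of learning from scratch.

| | Samples per step | Error when $K_n=1$ |
|---|---|---|
| Unlimited computation [3, 5] | $d\rho/\epsilon^2$ | $\sqrt{d\rho}$ |
| Efficient upper bound [3] | $d^2\rho/\epsilon^2$ | $d\sqrt\rho$ |
| **Efficient lower bound, a class built from parities (Theorem 1)** | $d^2\rho/\epsilon^2$ | $d\sqrt\rho$ |
| **Efficient lower bound, halfspaces (Theorem 2)** | $d^{4/3-\delta}\rho/\epsilon^2$ | $d^{2/3-\delta}\sqrt\rho$ |

For example, with one sample per step and $\rho=d^{-1.3}$, halfspaces can be tracked with vanishing error, yet every efficient learner has error bounded away from zero.

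Both lower bounds are conditional on the hardness assumptions stated below. Theorem 1 is tight and holds in the original model of [3], where only the target moves. Theorem 2 lets the feature distribution move, and it leaves the exact exponent for halfspaces between $4/3$ and $2$.

### 1.1 Related Work

In *adaptive sequential optimization* [1, 2], drift is measured by the distance between consecutive minimizers, and $K_n$ is selected from an estimate of that distance. These works give sufficient sample sizes for convex losses.

The study of *drifting concepts and distributions* goes back to [3, 4]. With one sample per step, the largest tolerable drift is of order $\epsilon^2/d$ [3, 5]. If consistent classifiers can be found efficiently, drift of order $\epsilon^2/(d^2\log(1/\epsilon))$ can be tolerated in polynomial time [3]. For halfspaces under the uniform distribution on the sphere, efficient methods nearly reach the statistical rate [7], improving on [6]. Ma, Cao, Diakonikolas and Diakonikolas [8] improve the efficient rate under a margin condition. They also prove a lower bound against low-degree polynomial tests when the labels are noisy. We know of no earlier computational lower bound showing that drift alone creates a gap for noise-free tasks.

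*Learning with adversarial label noise* is known to be hard for halfspaces [9, 10]. These results do not transfer directly, since every $p_n$ in (1) must be noise-free and cannot depend on the samples drawn. We follow [11] in deriving sample size bounds for improper learners from an average-case problem.

The *planted sparse vector problem* was introduced in [12] and studied in [13, 14, 15]. We use the form conjectured to be hard by Mao and Wein [15]. Our reduction needs a hardness amplification step. Enlarging an instance with fresh randomness was used for a similar purpose for planted clique in [16], and our final covering argument is in the spirit of [17].

## 2 Sample Sizes That Suffice

We let $d\to\infty$ and work under the following conditions.

- **A.1** The parameters $\epsilon,\rho\in(0,1)$ may depend on $d$, and are at least $d^{-O(1)}$.
- **A.2** The learner is *efficient*. At each time, its new state is computed from its old state and the new samples by a randomized circuit of size $d^{O(1)}$, uniformly in $n$. Its prediction is computed from the state and a feature in the same way. The circuits may depend on $n$, $\rho$ and $\epsilon$.
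- **A.3** The sample sizes may be chosen adaptively, subject to $K_n\le K$ for all $n$.

*Remarks:* For discrete data the circuits are Boolean. For real data we allow real constants, Gaussian random inputs, and arithmetic, square roots and comparisons at unit cost. Under A.3 we may hand the learner $K$ samples at every step. The lower bounds use the learner's guarantee at only one time. They therefore also cover running times polynomial in $d$ and $n$, provided the target is met from some time $n\le d^{O(1)}$ on.

We first record upper bounds for comparison. In this section $\mathcal H$ has VC dimension $O(d)$, and a classifier in $\mathcal H$ consistent with a sample can be found, when one exists, and evaluated in polynomial time. By Hanneke's theorem [18], there is then an efficient *base learner* that uses $m=\Theta(d/\epsilon)$ independent noise-free samples and has error at most $\epsilon/16$ with probability at least $1-e^{-d}$.

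The first lemma is the subsampling method of [3, 19], with the logarithms tightened.

**Lemma 1.** *An efficient learner tracks $\mathcal H$ with the constant sample size*
$$K=\min\Big\{m,\Big\lceil \frac{m^2\rho}{\log d}\Big\rceil\Big\}=O\Big(\min\Big\{\frac d\epsilon,\ 1+\frac{d^2\rho}{\epsilon^2\log d}\Big\}\Big).$$

*Proof.* If $K=m$, run the base learner at every step. Otherwise keep the latest $3m$ samples. Each is at most $3m/K$ steps old. We can therefore couple them with independent ideal samples from $p_n$ so that each pair differs, independently, with probability at most $3m\rho/K\le 3(\log d)/m$. By A.1 and the Chernoff bound, at most $k=O(\log d)$ pairs differ, except with probability $\epsilon/4$.

Run the base learner on $3^kd=d^{O(1)}$ random $m$-subsets of the first $2m$ samples. Output the classifier with the fewest mistakes on the last $m$ samples.

When at most $k$ pairs differ, a random subset avoids all of them with probability at least $3^{-k}$. Hence, outside a further event of probability $e^{-\Omega(d)}$, the following hold:

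- Some subset avoids all differing pairs.
- The base learner succeeds on the ideal version of every subset.
- On the last $m$ ideal samples, candidates of risk at most $\epsilon/16$ make at most $\epsilon m/8$ mistakes, and candidates of risk above $\epsilon/2$ make at least $\epsilon m/4$.

Since $k=o(\epsilon m)$, the output then has risk at most $\epsilon/2$. This gives (2). ∎

If A.3 is dropped, simple retraining rules do much better on average.

**Lemma 2.** *Without A.3, an efficient learner tracks $\mathcal H$ with a long-run average of $O(d\rho/\epsilon^2)$ samples per step. Another efficient learner, which does not know $\rho$, does so with an expected average of $O(d\rho/\epsilon^2+(\log d)/\epsilon)$.*

*Proof.* For known $\rho$, run the base learner once every $\lfloor\epsilon/(2\rho)\rfloor+1$ steps. The risk grows by at most $\epsilon/2$ between runs.

For unknown $\rho$, test the current classifier at each step on $O((\log d)/\epsilon)$ samples. This separates risk at most $\epsilon/4$ from risk above $\epsilon/2$, with failure probability at most $\epsilon/d$. Retrain when the test rejects. The expected risk is always at most $\epsilon/2+\epsilon/d+e^{-d}\le\epsilon$. Each retraining follows a failed test, a failed training run, or accumulated drift of at least $\epsilon/8$. So the expected number of retrainings per step is $O(\epsilon/d+\rho/\epsilon)$ in the long run. ∎

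## 3 Building a Drifting Sequence From a Chain

Both lower bounds reduce tracking to a finite prediction problem. Fix integers $1\le J\le d$ and $\ell=\Theta(d)$. A *chain* is a random tuple $(Q_0,\dots,Q_{2J})$ of distributions on labeled examples that always satisfies
$$\mathrm{TV}(Q_j,Q_{j+1})\le 1/J.$$
A *predictor* for the chain is a circuit together with an index $j^*$. It receives $\ell$ independent examples from every $Q_j$, and the feature of one more example from $Q_{j^*}$. It must find the missing label with probability at least $6/7$, where the probability includes the draw of the chain.

We form an infinite sequence from independent copies $Q^{(0)},Q^{(1)},\dots$ of a chain by moving along each copy while fading into the next. Assume $\epsilon\le1/64$, and set
$$\beta=64\epsilon,\qquad L=\lceil 2\beta/(J\rho)\rceil .$$
Write $n-1=(tJ+j)L+i$ with $0\le j<J$ and $0\le i<L$. A sample from $p_n$ is generated as follows.

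1. Draw $u\in\{1,\dots,L\}$ and $u'\in\{1,\dots,JL\}$ uniformly, and put $b=\mathbf 1\{u\le i\}$.
2. With probability $1-\beta$, output the feature $0$ with label $+1$.
3. Otherwise, sample from $Q^{(t)}_{J+j+b}$ if $u'>jL+i$, and from $Q^{(t+1)}_{j+b}$ if $u'\le jL+i$.

The pair $(u,u')$ may be appended to the feature. Different copies may also be placed in different coordinates by padding with zeros. The next lemma holds for all these variants.

**Lemma 3.** *The sequence satisfies $\mathrm{TV}(p_n,p_{n+1})\le\rho$. Suppose that a learner satisfying A.1–A.3 achieves (2) on almost every such sequence, and that*
$$K\le 2^{-16}\min\{\ell/\epsilon,\ \ell J\rho/\epsilon^2\}. \tag{3}$$
*Then for large $d$ the chain has a predictor. Its size is bounded by a polynomial in $d$ that does not depend on the law of the chain.*

*Proof.* Use the same $u$, $u'$ and coin at times $n$ and $n+1$. The selected copy changes only if $u'=jL+i+1$. Otherwise the selected distribution changes only if $u=i+1$, and then it moves to its successor in the same copy. This remains true when $i$ or $j$ returns to zero. Thus
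$$\mathrm{TV}(p_n,p_{n+1})\le\beta\Big(\frac1{JL}+\frac1L\cdot\frac1J\Big)\le\rho .$$

By the reverse Fatou lemma, there is a time $n$ at which the risk, averaged over the random sequence, is at most $2\epsilon$. One of the four distributions in step 3, say $Q^{(t^*)}_{j^*}$, has weight at least $\beta/4$ at that time. The learner's error on it is at most $8\epsilon/\beta=1/8$.

Copy $t^*$ is used during at most $2JL$ consecutive steps, and each of its distributions during at most $2L$ steps. By (3), the expected number of samples from any one of them is at most
$$2LK\beta\le 2K\beta+\frac{4K\beta^2}{J\rho}\le\frac\ell2 .$$
The probability that any of them is sampled more than $\ell$ times is at most $(2J+1)e^{-\ell/6}=o(1)$.

The following are jointly independent of copy $t^*$: the learner's state before that copy is first used, the choices in steps 1 and 2, and the examples from other copies. By averaging, we can fix them so that no distribution of copy $t^*$ is sampled more than $\ell$ times and the error is at most $1/7$. The predictor runs the learner for at most $2JL=d^{O(1)}$ steps with these fixed values, inserting its own examples where copy $t^*$ is called. ∎

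## 4 Lower Bound With a Fixed Feature Distribution

A *switched parity* acts on features $(w,u,u')\in\mathbb F_2^d\times\mathbb N^2$. It makes two threshold tests, $u\le\theta$ and $u'\le\theta'$, uses the outcomes to select one of four vectors $x\in\mathbb F_2^d$, and outputs $(-1)^{\langle x,w\rangle}$.

This class induces at most $(M+1)^22^{4d}$ labelings of $M$ points and contains all parities, so its VC dimension is $\Theta(d)$. A consistent classifier is found by trying all threshold pairs and applying Gaussian elimination. Hence Section 2 applies.

We assume that learning parity with noise is hard at a rate $\eta=\eta(r)\in[(\ln r)/r,\,1/16]$.

- **B.1** Let $A$ be a uniform binary matrix with $r$ columns and $r^{O(1)}$ rows. Let $s\in\mathbb F_2^r$ be uniform, and let $e$ have independent Bernoulli$(\eta)$ entries. Every polynomial-size circuit family distinguishes $(A,As+e)$ from a uniform pair with advantage below $1/4$, for all large $r$.

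*Remarks:* This assumption is used in cryptography with $\eta$ of order $r^{-1/2}$ [20] and of order $(\log^2 r)/r$ [21]. We know of no polynomial-time attack when $\eta r/\log r\to\infty$.

Set $r=\lfloor d/5\rfloor$, $J=\lfloor 1/(16\eta)\rfloor$ and $\ell=\lfloor r/6\rfloor-1$. Draw a uniform $s\in\mathbb F_2^r$. Draw independent vectors $e_0,\dots,e_{2J}\in\mathbb F_2^{4r}$ with Bernoulli$(\eta)$ entries, each conditioned to have weight at most $8\eta r$. Let $Q_j$ be the law of
$$w=(a,g),\qquad y=(-1)^{\langle s,a\rangle+\langle e_j,g\rangle}.$$
Here $a\in\mathbb F_2^r$ is uniform. The vector $g$ consists of four blocks of length $r$, each with a single $1$ in an independent uniform position. Unused coordinates are zero. This is a chain, because
$$\mathrm{TV}(Q_j,Q_{j+1})\le (|e_j|+|e_{j+1}|)/r\le16\eta\le1/J .$$

Each $Q_j$ is labeled by an exact parity. However, $e_j$ is replaced before it has been sampled often enough to be learned, so it acts as noise that hides $s$. The proof forms sparse sums of noisy equations, as in [22].

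**Lemma 4.** *Under B.1, this chain has no polynomial-size predictor for large $d$.*

*Proof.* Removing the conditioning on the $e_j$ changes the experiment by at most $(2J+1)e^{-4\eta r/3}=o(1)$ in total variation.

Split an instance of B.1 into blocks $(A_j,b_j)$, $0\le j\le2J$, of $4r$ rows each. To produce an example for index $j$, including the test example, draw $g$ as above and output
$$w=(A_j^\top g,\ g),\qquad y=(-1)^{\langle b_j,g\rangle}.$$

At most $\ell+1\le r/6$ vectors $g$ are used with each block. We claim that they are linearly independent with high probability. If $t$ of them sum to zero, then $t$ is even and their positions can be paired up within each of the four blocks. This has probability at most $\big((t-1)!!\,r^{-t/2}\big)^4\le(t/r)^{2t}$. So a dependence has probability at most
$$\sum_{t=2}^{\ell+1}\binom{\ell+1}{t}\Big(\frac tr\Big)^{2t}\le\sum_{t=2}^{\ell+1}\Big(\frac t{2r}\Big)^t=O(r^{-2}).$$
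With probability $1-O(1/r)$, there is no dependence for any $j$.

Fix such vectors $g$. The vectors $A_j^\top g$ are then independent and uniform. If $b_j=A_js+e_j$, we have
$$\langle b_j,g\rangle=\langle s,A_j^\top g\rangle+\langle e_j,g\rangle ,$$
so the examples have the correct conditional law. A predictor therefore succeeds with probability at least $6/7-o(1)$. If the $b_j$ are uniform, the labels are independent uniform signs, independent of the features. It then succeeds with probability $1/2+o(1)$. This contradicts B.1. ∎

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that A.1–A.3 and B.1 hold, that $\epsilon\le1/64$, and that*
$$K\le c\min\Big\{\frac d\epsilon,\ \frac{d\rho}{\eta\,\epsilon^2}\Big\},\qquad \eta=\eta(\lfloor d/5\rfloor).$$
*Then for all large $d$ the learner does not track switched parities. It fails even when the feature distribution is known and does not change with time.*

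*Proof.* Use the sequence of Section 3 with $(u,u')$ appended to the feature. The law of $(w,u,u')$ depends neither on $n$ nor on the secret vectors. At each time the label is a switched parity with thresholds $i$ and $jL+i$, so (1) holds. For small $c$, so does (3). Combine Lemmas 3 and 4. ∎

Write $\eta=\lambda(\log d)/d$. The lower bound becomes
$$K=\Omega\Big(\min\Big\{\frac d\epsilon,\ \frac{d^2\rho}{\lambda\,\epsilon^2\log d}\Big\}\Big),$$
which matches Lemma 1 up to the factor $\lambda$. At the noise rate of [21] this factor is $O(\log d)$. If B.1 holds whenever $\lambda\to\infty$, then Lemma 1 cannot be improved by any unbounded factor.

## 5 Lower Bound for Halfspaces

Now let $\mathcal H$ consist of the classifiers $w\mapsto\operatorname{sign}\langle x,w\rangle$ on $\mathbb R^d$, with $\operatorname{sign}0=+1$. A *Gaussian matrix* has independent standard normal entries.

- **C.1** Let $v\in\mathbb R^N$ have independent entries that are $0$ with probability $1-\eta$ and $\mathcal N(0,1/\eta)$ otherwise. Let $G$ be an $N\times(r-1)$ Gaussian matrix, and let $O$ be a uniform $r\times r$ orthogonal matrix. Fix $\gamma>0$. Along any sequence of parameters with $N\to\infty$, $r\le N$ and $r\eta\ge N^{1/2+\gamma}$, no polynomial-size circuit family distinguishes $[v,G]O$ from a Gaussian matrix with both error probabilities tending to zero.

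*Remarks:* This is the conjectured hardness of Problem 1.6 of [15], rescaled and stated for circuits. In [15] a spectral method is shown to succeed when $r\eta\ll\sqrt N$, and low-degree polynomial tests are shown to fail when $r\eta\gg\sqrt N$. Our reduction uses only the sparsity of $v$, so hardness for any other distribution on equally sparse vectors would serve as well.

The construction hides many sparse columns in a Gaussian matrix, and writes the labels into its rows at a very small scale. A label can be read along any hidden direction in which its row vanishes. Each direction therefore separates most of the rows, and the drift moves from one direction to the next.

### 5.1 The Chain

Fix $\delta\in(0,1/3)$ and set
$$q=\lfloor d/2\rfloor,\quad \ell=\lfloor q/8\rfloor,\quad J=\lfloor d^{1/3-\delta}\rfloor,\quad T=2J+2,$$
$$\bar N=40T\ell,\quad N=\bar N-2\ell,\quad k=\lfloor \bar N/(4J)\rfloor,\quad \sigma=d^{-3},\quad\tau=d^{-4}.$$
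Let $\nu$ be any distribution on vectors in $\mathbb R^N$ with at most $k$ nonzero entries. For such a vector $v$, let $\Sigma(v)$ be its support, extended by the first available indices to size exactly $k$.

Draw $v_0,\dots,v_{T-1}$ independently from $\nu$. A *placement* of $v_j$ is an injection from $\Sigma(v_j)$ into $\{1,\dots,\bar N\}$. Let $S_j$ be its image. Let $\bar v_j\in\mathbb R^{\bar N}$ carry the entries of $v_j$ in their new positions and be zero elsewhere. Define
$$Z_j=\{1,\dots,\bar N\}\setminus(S_j\cup S_{j+1}),\qquad 0\le j\le2J .$$
We draw the placements jointly, with probability proportional to $\prod_j|Z_j|^\ell$. This weight will cancel in Lemma 6.

Next draw, independently, an $\bar N\times(q-T)$ Gaussian matrix $G$, a uniform $q\times q$ orthogonal matrix $O$, and uniform labels $y\in\{\pm1\}^{\bar N}$. Put
$$M=[\bar v_0,\dots,\bar v_{T-1},G],\qquad W=MO+\tau\,y\,\mathbf e_1^\top , \tag{4}$$
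where $\mathbf e_1$ is the first coordinate vector. Let $w_i$ be row $i$ of $W$. Finally, let $Q_j$ be the law of $(w_i,y_i)$ for $i$ uniform in $Z_j$.

**Lemma 5.** *This is a chain. Almost surely, for each $j<2J$ there is a vector $x$ such that $y\langle x,w\rangle>0$ on the supports of both $Q_j$ and $Q_{j+1}$.*

*Proof.* The uniform law on $Z_j$ is within $2k/\bar N$ of the uniform law on all rows. Hence $\mathrm{TV}(Q_j,Q_{j+1})\le4k/\bar N\le1/J$.

Let $x$ be the row of $O$ that corresponds to the column $\bar v_{j+1}$ of $M$. Then $Wx=\bar v_{j+1}+\tau x_1y$, and $\bar v_{j+1}$ vanishes on $Z_j\cup Z_{j+1}$. Since $x_1\ne0$ almost surely, either $x$ or $-x$ has the required property. ∎

Let $A_j\in Z_j^\ell$ list the rows that a predictor receives from $Q_j$, and let $A_{-1}$ and $A_{T-1}$ be empty. The chain is drawn before these lists. The next lemma lets us reverse the order in the analysis.

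**Lemma 6.** *The joint law of the vectors $v_j$, the columns $\bar v_j$ and the lists $A_j$ can be generated as follows. First draw the lists together with injections $\pi_j:\{1,\dots,N\}\to\{1,\dots,\bar N\}$, independently of the vectors. The set $I_j$ of the $2\ell$ rows missed by $\pi_j$ contains all entries of $A_{j-1}$ and $A_j$. Then obtain $\bar v_j$ by moving the entries of $v_j$ along $\pi_j$ and putting zeros on $I_j$.*

*Proof.* Condition on the vectors. Given the placements, every admissible tuple of lists has probability $\prod_j|Z_j|^{-\ell}$. So the placements and lists are jointly uniform, subject to $S_j$ avoiding $A_{j-1}$ and $A_j$ for each $j$.

Every placement has a domain of size $k$, so the law of the lists does not depend on the vectors. Given the lists, the placements are independent, and each is uniform among those that avoid its two lists.

To generate such a placement, choose a uniform set $I_j$ of size $2\ell$ containing the two lists. Choose a uniform bijection $\pi_j$ onto its complement, and restrict $\pi_j$ to $\Sigma(v_j)$. The result is uniform, by symmetry among the rows outside the two lists. ∎

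### 5.2 A Predictor Is Sensitive to Small Noise

Let $p=q-T-2\ell+1$, so that $p=\Theta(d)$. A function $\phi$ of an $N\times p$ matrix is *invariant* if $\phi(XU)=\phi(X)$ for all orthogonal $U$. Define
$$\mathcal S\phi(X)=\mathbb E\,\phi\big(\sqrt{1-\sigma^2}\,X+\sigma\Gamma\big),\qquad \Delta_\phi(v)=\mathbb E\,(\phi-\mathcal S\phi)([v,H]),$$
where $\Gamma$ and $H$ are Gaussian matrices of the appropriate sizes. The noise leaves the law of $H$ unchanged. Thus $\Delta_\phi(v)$ is the decrease in $\mathbb E\,\phi([v,H])$ when $v$ is replaced by
$$\tilde v=\sqrt{1-\sigma^2}\,v+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N).$$

**Lemma 7.** *Suppose that the chain built from $\nu$ has a predictor and that $d$ is large. Then there is a circuit, larger than the predictor by $d^{O(1)}$ gates, whose acceptance probability $\phi$ is invariant and satisfies*
$$\nu\Big\{v:\ \Delta_\phi(v)\ge\frac1{8T}\Big\}\ge\frac1{8T}.$$

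*Proof.* Replace the test row by a row $i^*$ drawn uniformly from all $\bar N$ rows, independently of everything else. The success probability remains at least $6/7-2k/\bar N=6/7-o(1)$.

Generate the experiment as in Lemma 6. For $0\le t\le T$, let experiment $t$ replace each $v_j$ with $j<t$ by an independently perturbed $\tilde v_j$, before $\pi_j$ is applied.

Consider experiment $T$. With probability at least $1-2\ell T/\bar N=19/20$, the row $i^*$ lies in no $I_j$, and hence in no list. Condition on this event, on $i^*$, and on the vectors $v_j$, the lists, the injections and $O$. Row $i^*$ of $MO$ is then Gaussian with covariance at least $\sigma^2I$. It is independent of the other rows and of the labels. The two values of $y_{i^*}$ give means for $w_{i^*}$ that are $2\tau$ apart, so the two laws are within $\tau/\sigma$ in total variation. The success probability is therefore at most $1/20+1/2+1/d$.

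The success probability falls by at least $1/4$ from experiment $0$ to experiment $T$. So it falls by at least $1/(4T)$ from some experiment $t$ to experiment $t+1$. By averaging, we can preserve this drop while fixing the lists, the injections, $y$, $i^*$, and all of the first $T$ columns of $M$ other than $\bar v_t$. These are independent of $v_t$, which still has law $\nu$.

It remains to simulate the two experiments from an $N\times p$ matrix. Order the rows according to $\pi_t$, with $I_t$ last. The last $2\ell$ rows of $G$ can be factored as $[0,\Lambda]R$, where $\Lambda$ is $2\ell\times2\ell$ and $R$ is orthogonal. Multiplying the first $N$ rows of $G$ by $R^\top$ gives a Gaussian matrix $[H,H']$ independent of $(\Lambda,R)$, where $H$ has $p-1$ columns. Thus
$$[\bar v_t,G]=\begin{bmatrix}v_t&H&H'\\0&0&\Lambda\end{bmatrix}\begin{bmatrix}1&0\\0&R\end{bmatrix}.$$
The last factor can be absorbed into the uniform matrix $O$ in (4).

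On input $X$, the circuit samples $H'$, $\Lambda$ and $O$. It forms $M$ from the fixed columns and the block
$$\begin{bmatrix}X&H'\\0&\Lambda\end{bmatrix}.$$
It then computes $W$ by (4), runs the predictor, and accepts if the prediction is $y_{i^*}$.

An orthogonal factor on the right of $X$ is also absorbed into $O$, so $\phi$ is invariant. The inputs $[v_t,H]$ and $[\tilde v_t,H]$ reproduce experiments $t$ and $t+1$. Hence $\mathbb E_{v\sim\nu}\Delta_\phi(v)\ge1/(4T)$. Since $\Delta_\phi\le1$, the claim follows. ∎

### 5.3 Sensitivity Yields a Detector

Lemma 7 does not yet contradict C.1. Its advantage is small, and it compares two planted models. We now obtain a reliable test against the Gaussian model by starting from a narrower matrix and averaging over the missing columns. Set $r=\lfloor d^{1-\delta}\rfloor$.

**Lemma 8.** *Suppose that an invariant function $\phi$ is the acceptance probability of a polynomial-size circuit. For large $d$ there is a polynomial-size test on $N\times r$ matrices such that:*

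1. *It accepts a Gaussian matrix with probability at most $3d^{-4}$.*
2. *For every $v$ with $\Delta_\phi(v)\ge1/d$, it accepts $[v,G]O$ with probability $1-o(1)$, where $G$ and $O$ are as in C.1.*

*The $o(1)$ term depends only on $d$ and $\delta$.*

*Proof.* For an $N\times r$ matrix $Y$, let
$$F(Y)=\mathbb E\,(\phi-\mathcal S\phi)([Y,H]),$$
where $H$ is an $N\times(p-r)$ Gaussian matrix. Using $d^5$ independent pairs of runs of the circuit, we estimate $F(Y)$ with error less than $d^{-2}$, except with probability $d^{-4}$. The test accepts if the estimate has absolute value at least $2d^{-2}$.

Put $D=\lceil40/\delta\rceil$. Since $r/p=O(d^{-\delta})$, the bound of Lemma 9 in Appendix A is at most $d^{-8}$ for large $d$. This holds both for the dimensions $(r,p)$ and for $(r-1,p-1)$.

*Gaussian input.* We have $F=\bar\phi-\mathcal S\bar\phi$, where $\bar\phi(Y)=\mathbb E\,\phi([Y,H])$. The operator $\mathcal S$ multiplies the Hermite component of degree $j$ by $(1-\sigma^2)^{j/2}$. This factor lies in $[0,1]$ and is at least $1-j\sigma^2$. By Lemma 9,
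$$\mathbb E\,F^2\le(D\sigma^2)^2+\|\bar\phi_{>D}\|_2^2\le2d^{-8}.$$
So $|F|>d^{-2}$ with probability at most $2d^{-4}$, which proves the first claim.

*Planted input.* The function $F$ is unchanged by an orthogonal factor on the right, so we may ignore $O$. Fix $v$. The function
$$\psi(X)=(\phi-\mathcal S\phi)([v,X])$$
of an $N\times(p-1)$ matrix is invariant and bounded by $1$. Its average over all but the first $r-1$ columns is $\bar\psi(G)=F([v,G])$.

By Lemma 9, $|\bar\psi_{>D}|>d^{-2}$ with probability at most $d^{-4}$. The polynomial $\bar\psi_{\le D}$ has mean $\Delta_\phi(v)\ge1/d$, so its $L^2$ norm is at least $1/d$. The Carbery–Wright inequality (5) gives
$$\mathbb P\{|\bar\psi_{\le D}|\le4d^{-2}\}\le CD(4/d)^{1/D}=o(1).$$
Hence $|F|\ge3d^{-2}$ with probability $1-o(1)$, which proves the second claim. ∎

### 5.4 Combining the Detectors

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1/3)$. Suppose that A.1–A.3 and C.1 hold, that $\epsilon\le1/64$, and that*
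$$K\le c\min\Big\{\frac d\epsilon,\ \frac{d^{4/3-\delta}\rho}{\epsilon^2}\Big\}.$$
*Then for all large $d$ the learner does not track halfspaces in $\mathbb R^d$.*

*Proof.* Suppose that the learner tracks halfspaces for infinitely many $d$, and restrict attention to those $d$.

Take any $\nu$ as in Section 5.1, and form the sequence of Section 3. Place the even copies of the chain in the first $q$ coordinates and the odd copies in the next $q$. At any time, the distributions in use are two neighbors from one even copy and two neighbors from one odd copy. Concatenating the two vectors supplied by Lemma 5 gives a halfspace of zero risk. So (1) holds almost surely, and for small $c$ so does (3).

Lemmas 3, 7 and 8 now apply, since $1/(8T)\ge1/d$. For every $\nu$ they give a test that accepts a Gaussian matrix with probability at most $3d^{-4}$. This test detects, with probability $1-o(1)$, each vector in a set of $\nu$-measure at least $1/(8T)$. Its size is bounded by a polynomial that does not depend on $\nu$.

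Let $\nu_0$ be the law of $v$ in C.1 with $\eta=k/(2N)$. Under $\nu_0$, a vector has more than $k$ nonzero entries with probability at most $e^{-k/6}=o(1)$. Start with all vectors having at most $k$ nonzero entries marked as uncovered. While the uncovered set has $\nu_0$-measure above $1/d$, let $\nu$ be $\nu_0$ conditioned on that set. Add the test for $\nu$ to a list, and mark the vectors that it detects as covered.

Each round multiplies the uncovered measure by at most $1-1/(8T)$. The process therefore stops after at most $\lceil8T\ln d\rceil\le d$ rounds.

Accept if any test in the list accepts. This circuit has polynomial size. It accepts a Gaussian matrix with probability at most $3d^{-3}$, and it accepts the planted matrix of C.1 with probability $1-o(1)$. Finally,
$$N=\Theta(d^{4/3-\delta}),\qquad r\eta=\Theta(d^{1-\delta}/J)=\Theta(d^{2/3}),$$
so $r\le N$ and $r\eta\ge N^{1/2+\delta/4}$ for large $d$. This contradicts C.1. ∎

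In the sequences used for Theorem 2, no point ever changes its label. The hardness comes entirely from the slow movement of the feature distribution.

## 6 Conclusion

Under B.1 and C.1, slow drift creates a polynomial gap between the sample sizes that are statistically sufficient and those that efficient learners need, even though every single task is easy. With B.1 at very low noise, the Helmbold–Long bound is essentially optimal for general classes. For halfspaces, the statistical rate cannot be attained efficiently.

The results also identify a benefit of adaptive sampling. Fix a small constant $\epsilon$. For halfspaces with $\rho=d^{-1/3+\delta}$, an efficient learner with a constant sample size needs $\Omega(d)$ samples per step, as if the past were useless. The rule of Lemma 2 uses $O(d^{2/3+\delta})$ on average, without knowing $\rho$. For switched parities with $\rho$ and $\eta$ of order $(\log^2d)/d$, the corresponding figures are $\Omega(d)$ and $O(\log^2d)$.

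Two questions about halfspaces remain open: the exact exponent of $d$, and whether a gap persists when the feature distribution is fixed.

## Appendix A: Useful Gaussian Estimates

We use three standard facts.

1. A square-integrable function $\psi$ of an $N\times p$ Gaussian matrix $X$ has an orthogonal Hermite expansion $\psi=\sum_j\psi_j$. The component $\psi_j$ is identified isometrically with a symmetric tensor in $(\mathbb R^N\otimes\mathbb R^p)^{\otimes j}$. For an orthogonal projection $P$ on $\mathbb R^p$, conditional expectation given $XP$ acts on this tensor as $(I\otimes P)^{\otimes j}$ [23, Chapter 4]. We write $\psi_{\le D}$ and $\psi_{>D}$ for the sums over $j\le D$ and $j>D$.

2. There is an absolute constant $C$ such that every nonzero polynomial $g$ of degree at most $D$ in Gaussian variables satisfies [24]
$$\mathbb P\{|g|\le\theta\|g\|_2\}\le CD\,\theta^{1/D}\qquad\forall\theta>0. \tag{5}$$

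3. The smallest singular value of a $p\times r$ Gaussian matrix, $r\le p$, has mean at least $\sqrt p-\sqrt r$. The operator norm of an $r\times r$ Gaussian matrix exceeds $2\sqrt r+t$ with probability at most $e^{-t^2/2}$ [25].

The next lemma shows that averaging an invariant function over most of its columns leaves nearly a polynomial of low degree.

**Lemma 9.** *Let $\psi$ be an invariant function of an $N\times p$ Gaussian matrix, with $\|\psi\|_2\le1$. Let $\bar\psi$ be its conditional expectation given the first $r\le p/4$ columns. Then for every integer $D\ge1$,*
$$\|\bar\psi_{>D}\|_2^2\le C_D\,(r/p)^{D/4},$$
*where $C_D$ depends only on $D$.*

*Proof.* Each $\psi_j$ is invariant. So $\langle\psi_j,(I\otimes P)^{\otimes j}\psi_j\rangle$ takes the same value, namely $\|\bar\psi_j\|_2^2$, for all orthogonal projections $P$ of rank $r$.

Let $P$ and $P'$ be independent uniform projections of rank $r$, and set $B_j=\mathbb E\,(I\otimes P)^{\otimes j}$. Then $\|\bar\psi_j\|_2^2\le\|B_j\|\,\|\psi_j\|_2^2$. The operator $B_j$ is symmetric, and $B_j^2=\mathbb E\,(I\otimes PP')^{\otimes j}$. Hence, for $j>D$,
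$$\|B_j\|^2\le\mathbb E\|PP'\|^j\le\mathbb E\|PP'\|^D .$$
Summing over $j>D$ gives
$$\|\bar\psi_{>D}\|_2^2\le\big(\mathbb E\|PP'\|^D\big)^{1/2}.$$

The norm $\|PP'\|$ has the same law as $\|V_0\|$, where $V_0$ is the top $r\times r$ block of a uniform $p\times r$ matrix $V$ with orthonormal columns. Write a $p\times r$ Gaussian matrix as $H=V(H^\top H)^{1/2}$, where the two factors are independent. By symmetry and fact 3,
$$\mathbb E(H^\top H)^{1/2}=\kappa I,\qquad \kappa\ge\sqrt p-\sqrt r\ge\sqrt p/2 .$$
The top block $H_0$ of $H$ therefore satisfies $\mathbb E[H_0\mid V]=\kappa V_0$. Jensen's inequality and fact 3 give
$$\mathbb E\|V_0\|^D\le\kappa^{-D}\,\mathbb E\|H_0\|^D\le C_D^2\,(r/p)^{D/2}$$
for a suitable constant $C_D$. ∎
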